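# Learning from Intermittent Streams near the Propagation Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rahimian and Jadbabaie showed that agents who observe intermittent data streams, and send one belief over each link in each round, learn the true state exponentially fast. The error probability of such an agent trails that of a fusion center by a number of rounds, which we call its lag. The lag of any rule is now known to be at least a weighted mean of graph distances. With $n$ identical Gaussian agents, the original rule misses this limit by $\Omega(n)$ rounds on average on every network, and by order $n^2$ on odd rings. We construct log-linear rules that use the same bandwidth, maintain exact Bayesian posteriors, and come much closer. The excess over the limit is $O(\log^2 n)$ on rings, polylogarithmic on grids and tori of fixed dimension, $O(\log^{2w}n)$ on networks of fixed treewidth $w$, and $O(n^{3/4})$ on all networks. We also prove lower bounds for all log-linear rules. With $k\le n^{1/4}$ beliefs per link, the optimal excess on a ring is $\Theta(\log^2 n/k)$. For treewidth $w$, the exponent $2w$ cannot be lowered below $2w-2$.

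*Index Terms*—Distributed Learning, Distributed Hypothesis Testing, Intermittent Observations, Exact Error Asymptotics, Communication Constraints.

## I. INTRODUCTION

Research on decentralized detection [1] and non-Bayesian social learning [2] has produced many rules by which agents identify an unknown state from their own signals and their neighbors' beliefs. Geometric averaging is the best understood [3], [4], [5], and pooling by minima has also been studied [6]. Rahimian and Jadbabaie [7, Theorem 2] extended geometric averaging to agents whose samples differ in quality and arrive in batches of random size. They proved that false beliefs decay exponentially, at the network average of the Kullback–Leibler divergences weighted by the sampling rates. That theorem is the one we strengthen.

Later work moved from beliefs to error probabilities, since the decay rate of beliefs can be inflated without changing any decision [8]. Huang and Wang [9] showed that suitably weighted averaging has an error probability within a constant factor of the centralized one. Scala, Carpentiero, Matta and Sayed [8] computed this factor for Gaussian signals. The same four authors then found the smallest factor that any decentralized rule can have, and showed that averaging does not attain it [10].

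This limit is attained by relaying the likelihood of every agent separately, which takes up to $n$ beliefs per message. On a tree, one belief per message suffices [11], [12]. The difficulty lies in cycles, where a single aggregate cannot follow all shortest paths without counting some data twice. We ask how closely the limit can be approached with short messages on networks with cycles.

### A. The Model, Performance Measure and Organization

Agents $[n]=\{1,\dots,n\}$, $n\ge2$, occupy a connected undirected graph with distances $d(i,j)$ and diameter $D$. The state $\theta$ is uniform on a finite set $\Theta$. At time $t=0,1,\dots$, agent $j$ receives a *batch* of $\mathbf n_{j,t}\ge0$ i.i.d. samples from $\ell_j(\cdot|\theta)$, whose support does not depend on $\theta$. The batch sizes are i.i.d. over time and independent of $\theta$. Given $\theta$, all batches are independent. We write $\boldsymbol\gamma_{j,t}(\theta)$ for the likelihood of a batch, which is one if the batch is empty or $t<0$. A message sent at time $t$ arrives at time $t+1$.

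In a *log-linear rule of width $k$*, each link carries at most $k$ beliefs per round in each direction. Each belief is a normalized product of real powers of the sender's batch likelihoods and of beliefs it has received. The exponents are fixed in advance and may depend on the link and the time. An agent's decision may be any function of what it has seen. The rule of [7] has width one.

For a pair of states $\theta,\theta'$, put

$$H_j(s)=\mathbb E\Big\{\Big(\int \ell_j(\cdot|\theta)^{1-s}\ell_j(\cdot|\theta')^{s}\Big)^{\mathbf n_{j,0}}\Big\},\qquad C(\theta,\theta')=\max_{0\le s\le1}\Big\{-\sum_j\log H_j(s)\Big\}.$$

Whenever we discuss error probabilities, we assume that the smallest of these exponents, $C$, is positive and belongs to a single unordered pair. We also assume that the log-likelihood ratio of one round of all the network's data is nonlattice for this pair. If $s^\star$ is the maximizer for this pair, the weights $q_j=-\log H_j(s^\star)/C$ are nonnegative and sum to one.

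Let $e_i(t)$ be the error probability of agent $i$, and let $e^\star(t)$ be the optimal error probability given all batches through time $t$. The *lag* of agent $i$ is

$$L_i=\frac1C\limsup_{t\to\infty}\log\frac{e_i(t)}{e^\star(t)}.$$

Each round of lag thus multiplies the error probability by $e^C$.

**Lemma 1** (Delayed Data). *Fix integers $\delta_j\ge0$. The optimal error probability given the batches $(j,\tau)$ with $\tau\le t-\delta_j$ is $(1+o(1))\,e^\star(t)\exp(C\sum_jq_j\delta_j)$.*

This formula is due to [10], where log-likelihood ratios have densities. Empty batches create atoms, so Appendix A gives a proof for our setting. Since data travel one hop per round, every rule satisfies

$$L_i\ge\Delta_i:=\sum_jq_j\,d(i,j).$$

This is the limit of [10], written in the timing convention of [7]. We study the *excess lag* $X_i=L_i-\Delta_i$.

Call a rule *$\epsilon$-timely* if, for all $i$ and $t$, the belief of agent $i$ is the exact posterior given the batches $(j,\tau)$ with $\tau\le t-\delta_{ij}(t)$, where the ages $\delta_{ij}(t)$ are deterministic and bounded, and

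$$\sum_jq_j\big(\delta_{ij}(t)-d(i,j)\big)\le\epsilon. \tag{1}$$

Only finitely many age vectors occur, so Lemma 1 gives $X_i\le\epsilon$ for every agent. Our constructions achieve (1) for any prescribed probability vector $q$, without the assumptions on $C$.

As a benchmark, suppose that $\theta=\pm1$ and every agent receives one $N(a\theta,1)$ sample per round. If the symmetric weight matrix of [7] is primitive, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, then that rule has

$$\frac1n\sum_iL_i=\sum_{r=2}^n\frac1{1-\lambda_r^2}\ge n-1; \tag{2}$$

see [8] and Appendix A. Here $\Delta_i\le(n-1)/2$, so its average excess lag is at least $(n-1)/2$ on every network.

Section II gives the main construction and its consequences for rings, tori and networks of bounded treewidth. Section III treats arbitrary networks, and Section IV gives lower bounds. Section V discusses the origins and limits of the methods. The proofs are in the appendix. Constants in $O_w(\cdot)$ depend only on $w$, and we set $K=\lceil4\log_2n\rceil+5$ throughout.

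## II. LEARNING BY MULTIRATE AGGREGATION

We aggregate data over overlapping sets of agents, and refresh each aggregate at a rate proportional to the information it carries. Two properties of the graph determine the cost.

A *block* $\alpha$ consists of a nonempty set $A_\alpha\subseteq[n]$ and a hub $p_\alpha\in[n]$. A family of blocks is a *cover of order $\Gamma$* if the following hold.

- Each agent belongs to $A_\alpha$ for at most $\Gamma$ blocks.
- Each agent $i$ has a subfamily $\mathcal A_i$ of at most $\Gamma$ blocks whose sets partition $[n]$, with $d(j,p_\alpha)+d(p_\alpha,i)=d(j,i)$ for all $\alpha\in\mathcal A_i$ and $j\in A_\alpha$.

A *line system of order $Z$* is a partition of the edges into simple paths, called lines, together with a shortest-path spanning tree $T_p$ rooted at each agent $p$. Every path from the root of $T_p$ must be a concatenation of at most $Z$ subpaths of lines.

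> Each block $\alpha$ is refreshed periodically, following the timetable of Appendix B. In a refresh, agent $j$ takes its data through a scheduled time $s_j$ and forms
>
> $$\mathbf b_j(\theta)\propto\Big(\prod_{\tau\le s_j}\boldsymbol\gamma_{j,\tau}(\theta)\Big)^{\mathbb 1\{j\in A_\alpha\}}\prod_{u\text{ a child of }j\text{ in }T_{p_\alpha}}\mathbf b_u(\theta).$$
>
> Every agent other than the hub sends $\mathbf b_j$ to its parent. The hub's result, called the report, is sent back down the tree. If $\mathbf b^\alpha_{i,t}$ is the newest report of block $\alpha$ that agent $i$ holds at time $t$, its belief is
>
> $$\boldsymbol\mu_{i,t}(\theta)\propto\prod_{\alpha\in\mathcal A_i}\mathbf b^\alpha_{i,t}(\theta). \tag{I}$$

**Theorem 1** (Multirate Aggregation). *Suppose that the network has a cover of order $\Gamma$ and a line system of order $Z$. For every $k\ge1$, there is a timetable under which* (I) *has width $k$ and is $\epsilon$-timely with*

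$$\epsilon=\frac{24\Gamma^2+5ZK}{k}.$$

To see where $\Gamma^2$ comes from, let $k=1$. The weights of all blocks sum to at most $\Gamma$, so a block of weight $x$ can be refreshed about every $\Gamma/x$ rounds. Its staleness then adds about $\Gamma$ to (1), whatever $x$ is. Each agent uses at most $\Gamma$ blocks.

**Theorem 2** (Polylogarithmic Excess Lag). *For every $k\ge1$ there is an $\epsilon$-timely log-linear rule of width $k$, and hence one with $\max_iX_i\le\epsilon$, where:*

1. *$\epsilon=O(\log^2n/k)$ on rings;*
2. *$\epsilon=O_r(\log^{2r}n/k)$ on grids and tori of dimension $r$;*
3. *$\epsilon=O_w(\log^{2w}n/k)$ on networks of treewidth at most $w$, for $w\ge2$.*

*The constants do not depend on the likelihoods or the laws of the batch sizes.*

Consider an odd ring of identical Gaussian agents, where $\Delta_i\sim n/4$. The three rules below all have width one.

| Rule | Average lag |
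|---|---|
| Geometric averaging [7] | $(n^2-1)/3$ |
| Exact fusion on a spanning tree [12] | $(n^2-1)/(3n)$ |
| Rule (I) | $n/4+O(\log^2n)$ |

The error probability under (I) is therefore within a factor $e^{O(C\log^2n)}$ of the best achievable with unlimited messages. For the worst agent, the other two rules lose factors $e^{\Theta(Cn^2)}$ and $e^{\Theta(Cn)}$.

## III. LEARNING OVER ARBITRARY NETWORKS

On a general network we allow short detours. Let $N(\rho)$ be the least number of balls of integer radius $\rho\ge0$ that cover the graph, and put $\kappa=\min_\rho\{\rho+N(\rho)\}$.

> Partition the agents into $N(\rho)$ rooted trees of depth at most $\rho$, called cells. Repeat the following two phases.
>
> For $\rho$ rounds, each cell multiplies its members' cumulative likelihoods toward its root, producing a report. For the next $P$ rounds, each agent that holds a report it has not yet sent sends one such report to all its neighbors.
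>
> If $\mathbf b^c_{i,t}$ is the newest report of cell $c$ that agent $i$ holds, its belief is
>
> $$\boldsymbol\mu_{i,t}(\theta)\propto\prod_c\mathbf b^c_{i,t}(\theta). \tag{II}$$

Reports are selected in a fixed order. The schedule is then independent of the data, and messages need no labels.

**Theorem 3** (Arbitrary Networks). *Every connected network has an $\epsilon$-timely log-linear rule of width one with*

$$\epsilon=6\sqrt{\kappa D}=O(n^{1/4}D^{1/2}).$$

*For $k\ge K$, it has one of width $k$ with $\epsilon=\min_\rho\{2\rho+12N(\rho)/k\}=O(\sqrt{n/k})$. Both rules depend only on the graph, and satisfy $\delta_{ij}(t)\le d(i,j)+\epsilon$ for all $i,j,t$.*

Width one thus always permits an excess lag of $O(n^{3/4})$, compared with the linear excess implied by (2). For a planar sensor field with $N(\rho)=O((D/\rho)^2)$ for $1\le\rho\le D$, the bound is $O(D^{5/6})$. In that case $L_i/\Delta_i\to1$ as $D$ grows, for all agents with $\Delta_i$ of order $D$.

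## IV. LOWER BOUNDS FOR LOG-LINEAR RULES

Let $\Theta=\{-1,1\}$ and fix any $a>0$. Call an agent *informative* if it receives one $N(a\theta,1)$ sample per round, and a *relay* if it receives no samples. The next theorem covers every log-linear rule, including those with negative exponents, unbounded memory and full knowledge of the network.

**Theorem 4** (Necessity of the Logarithms).

1. *There is $c>0$ such that, for all large $n$, every log-linear rule of width $k\le n^{1/4}$ on a ring of $n$ informative agents satisfies*
$$\frac1n\sum_iX_i\ge\frac{c\log^2n}{k}.$$
2. *For each $w\ge2$ there is $c_w>0$ with the following property. For all large $n$, there is a network of $n$ agents, each informative or a relay, with treewidth at most $w$, on which every log-linear rule of width $k\le n^{1/(4w)}$ satisfies*
$$\max_iX_i\ge\frac{c_w\log^{2w-2}n}{k}.$$

Theorems 2 and 4 determine the optimal excess lag on a ring to be $\Theta(\log^2n/k)$ for $k\le n^{1/4}$. In particular, log-linear rules of bounded width cannot attain the limit of [10] exactly on large rings. Part 2 shows that no fixed power of $\log n$ suffices for all networks.

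The obstruction is a rank bound. If $w$ links join two parts of a network, a sample from one part is unavailable in the other exactly when it misses $w$ deadlines. The matrix recording this event is a Kronecker power of a triangular matrix. A rule of small width must approximate it by a matrix of small rank.

## V. CONCLUDING REMARKS

Several ingredients come from other settings. Describing shortest routes through a separator by orthogonal ranges is the method of Cabello and Knauer [13]. The shortcuts used to build line systems are those of contraction hierarchies [14]. Random starting times are a standard device in packet routing [15], and the flooding argument for (II) adapts that of Topkis [16]. The singular value count behind Theorem 4 is familiar from hyperbolic cross approximation [17]. The contribution here is the multirate rule and the upper and lower bounds relating message width to excess lag.

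The gains over [7] have a price. The agents need a common clock, extra memory, and a timetable computed in advance from the graph and, for (I), from the weights $q_j$. The rule of [7] needs only neighboring degrees.

Three questions remain open. For treewidth $w$, our bounds differ by a factor $\log^2n$. We have no matching lower bound for Theorem 3. Finally, Theorem 4 does not cover nonlinear encodings with a limited number of bits.

## APPENDIX
## PROOFS OF THE MAIN RESULTS

### A. Proof of Lemma 1, Delayed Data, and of (2)

Let $f_\theta$ be the density of the available data. The optimal error probability is $|\Theta|^{-1}\int(\sum_\theta f_\theta-\max_\theta f_\theta)$. The integral lies between the maximum and the sum, over unordered pairs, of $\int\min(f_\theta,f_{\theta'})$. Since $\min(f,f')\le f^{1-s}f'^s$, each pair other than the hardest contributes $O(e^{-C't})$ for some $C'>C$.

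For the hardest pair, write $s=s^\star$. It lies in $(0,1)$ because $H_j(0)=H_j(1)=1$. Let $\mathbb Q$ have density proportional to $f_\theta^{1-s}f_{\theta'}^s$, and let $\mathbf S=\log(f_{\theta'}/f_\theta)$. For $t\ge\max_j\delta_j$,

$$\int\min(f_\theta,f_{\theta'})=\exp\Big(-C\sum_jq_j(t+1-\delta_j)\Big)\,\mathbb E_{\mathbb Q}\,g(\mathbf S),\qquad g(x)=\min\{e^{-sx},e^{(1-s)x}\}.$$

Under $\mathbb Q$ we have $\mathbf S=\mathbf S_m+\mathbf R$. Here $\mathbf S_m$ is the sum over the $m=t+1-\max_j\delta_j$ complete rounds, and $\mathbf R$ is independent of it, with a law that does not depend on $t$. The summands of $\mathbf S_m$ are i.i.d. and nonlattice. They have mean zero and finite variance $v>0$, because $s$ is an interior maximizer.

Stone's local limit theorem [18] states that, for each $h>0$,

$$\sup_x\big|\sqrt m\,\mathbb Q\{\mathbf S_m\in[x,x+h)\}-h\,\varphi_v(x/\sqrt m)\big|\to0,$$

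where $\varphi_v$ is the $N(0,v)$ density. The function $g$ is continuous with exponential tails. Hence $\sqrt m\,\mathbb E_{\mathbb Q}\,g(\mathbf S_m+r)$ is bounded uniformly in $m$ and $r$, and tends to $\varphi_v(0)\int g$ for each $r$. By dominated convergence, $\sqrt t\,\mathbb E_{\mathbb Q}\,g(\mathbf S)$ has the same limit, whatever the $\delta_j$. Dividing by the case $\delta_j\equiv0$ proves the lemma.

For (2), let $A$ be the weight matrix and $\mathbf x_{j,t}$ the samples. The log-belief ratio of agent $i$ in [7] is proportional to $\sum_{\tau=0}^t\sum_j[A^\tau]_{ij}\mathbf x_{j,t-\tau}$. This Gaussian variable has mean $a\theta(t+1)$ and variance $(t+1+b_i+o(1))/n$, where $b_i=\sum_{\tau\ge0}(n[A^{2\tau}]_{ii}-1)$. With $Q$ the standard normal tail,

$$e_i(t)=Q\big(a\sqrt{n(t+1-b_i+o(1))}\big),\qquad e^\star(t)=Q\big(a\sqrt{n(t+1)}\big).$$

Since $C=na^2/2$, we get $L_i=b_i$. Averaging over $i$ gives (2). $\square$

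### B. Proof of Theorem 1, Multirate Aggregation

Put $F=\lceil K/k\rceil$, so that $kF\ge K$ and $F-1\le K/k$. We define the timetable at all integer times. Beliefs scheduled before time zero are uniform and need not be sent.

*Trains.* Orient a line as $x_0,x_1,\dots$, treating its two orientations separately. For $b\in\mathbb Z$, *train* $b$ has *nominal time* $bF+h$ on the link $(x_h,x_{h+1})$. It has $kF$ seats $(y,z)$, with $0\le y<F$ and $1\le z\le k$. On that link, seat $(y,z)$ is the $z$th belief sent at time $bF+h+y$. Distinct seats and trains use distinct transmission slots.

A belief that keeps its seat arrives in time to be used on the next link of the line. In any seat, a belief with nominal time $s$ arrives by time $s+F$.

*One refresh.* Fix a block with hub $p$ and a reference time $\sigma\in F\mathbb Z$. Assign nominal times to the inward and outward links of $T_p$, working away from $p$.

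- An inward link entering $p$ takes its latest nominal time not exceeding $\sigma-F$.
- An inward link preceding one of nominal time $s$ takes $s-1$ if both lie on the same line. Otherwise it takes its latest nominal time not exceeding $s-F$.
- An outward link leaving $p$ takes its earliest nominal time that is at least $\sigma$.
- An outward link following one of nominal time $s$ takes $s+1$ if both lie on the same line. Otherwise it takes its earliest nominal time that is at least $s+F$.

Let $s_j$ be the nominal time of the inward link leaving $j$, and let $s_p=\sigma$. Call a maximal run of consecutive inward links, or of consecutive outward links, on one line a *ride*. A ride uses a single train. If each ride keeps one seat, every belief needed in (I) arrives before it is used.

A path from the root changes lines at most $Z-1$ times. Each change costs at most $2(F-1)$ extra rounds, and the two ends of the path together cost at most $2(F-1)$ more. Therefore

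$$s_j\ge\sigma-d(j,p)-2Z(F-1),$$

and the report reaches $i$ by time $\sigma+d(p,i)+2Z(F-1)$.

*Assigning seats.* Suppose that the numbers $m_\alpha\in\{1,2,4,\dots\}$ satisfy

$$\max_\alpha m_\alpha\le24n^2,\qquad\sum_\alpha\frac1{m_\alpha}\le\frac{kF}6. \tag{3}$$

Refresh block $\alpha$ at the reference times $F(r_\alpha+m_\alpha\mathbb Z)$, where the $r_\alpha$ are independent and uniform modulo $m_\alpha$.

A refresh uses each directed link at most once, and shifting $\sigma$ by $F$ shifts all its train numbers by one. The number of rides on a given directed link and train is thus a sum of independent Bernoulli variables with mean at most $kF/6$. By the Chernoff bound, it reaches $kF$ with probability at most $(e/6)^{kF}\le2^{-K}$.

There are fewer than $n^2$ directed links, and the pattern repeats after $\max_\alpha m_\alpha$ trains. Since $24n^42^{-K}<1$, some choice of the $r_\alpha$ keeps every load below $kF$. Fix such a choice. The rides on each train are intervals of its line, with fewer than $kF$ covering any link. Taking them in order of their first links and giving each a free seat accommodates them all. The rule therefore has width $k$.

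Refreshes of $\alpha$ are $m_\alpha F$ rounds apart. The age of the data of $j\in A_\alpha$ in the report $\mathbf b^\alpha_{i,t}$ is consequently at most

$$d(j,p_\alpha)+d(p_\alpha,i)+4Z(F-1)+m_\alpha F-1. \tag{4}$$

*Choosing the periods.* We may assume that $\Gamma\le n$, since the blocks $(\{j\},j)$ form a cover of order $n$. Put

$$\omega_\alpha=\sum_{j\in A_\alpha}\frac{q_j+1/n}2,\qquad x_\alpha=\frac{6\Gamma}{kF\omega_\alpha},$$

and let $m_\alpha$ be the least member of $\{1,2,4,\dots\}$ that is at least $x_\alpha$. We have $\omega_\alpha\ge1/(2n)$ and $\sum_\alpha\omega_\alpha\le\Gamma$, so (3) holds. Also $m_\alpha\le\max\{1,2x_\alpha\}$, which gives

$$m_\alpha F-1\le F-1+\frac{12\Gamma}{k\omega_\alpha}.$$

The sets of $\mathcal A_i$ partition the agents, so (I) is an exact posterior. Using (4), the definition of a cover, and $\sum_{j\in A_\alpha}q_j\le2\omega_\alpha$, we obtain

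$$\sum_jq_j\big(\delta_{ij}(t)-d(i,j)\big)\le(4Z+1)(F-1)+\frac{24\Gamma|\mathcal A_i|}{k}\le\frac{5ZK+24\Gamma^2}{k}.\qquad\square$$

### C. Proof of Theorem 2, Polylogarithmic Excess Lag

We bound $\Gamma$ and $Z$ and apply Theorem 1. Consider the dyadic subintervals of a range of $O(n)$ integers. Each integer lies in $O(\log n)$ of them, and each subinterval of the range is a disjoint union of $O(\log n)$ of them.

*Rings and paths.* Label the agents consecutively. Use each dyadic interval as a block twice, once with each end as hub. For a given $i$, split the ring into two arcs along which shortest paths run toward $i$. Each arc consists of at most two intervals of labels. Decompose these dyadically and choose the hubs facing $i$. This gives $\Gamma=O(\log n)$. Splitting the ring into two lines gives $Z\le3$. Paths are handled in the same way.

*Grids and tori.* Distances add in a Cartesian product. The blocks $(A\times A',(p,p'))$ therefore form a cover whose order is the product of the two orders. As lines, take the copies of the factors' lines in all fibers. Routing along one coordinate and then the other gives shortest-path trees for which the values of $Z$ add. In dimension $r$ we get $\Gamma=O_r(\log^rn)$ and $Z\le3r$.

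*Separators for treewidth $w$.* We claim that every set $U$ of at least two agents splits into parts $U',U''$, each of size at least $|U|/(w+1)$, such that some set $S$ of at most $w$ agents meets every path between the parts.

Take a tree decomposition with bags of size at most $w+1$, in which no bag contains an adjacent one. Adjacent bags then share at most $w$ agents. For each agent $j$, attach a leaf $\{j\}$ to a bag containing $j$. Next reduce the degree of each original bag $B$.

- If $|B|\le w$, replace it by a path of copies, one for each neighbor.
- If $|B|=w+1$, assign each neighbor to a $w$-subset of $B$ that contains their intersection. For each subset used, hang a path of copies of it from $B$, and reattach the assigned neighbors, one to each copy.

The result is a tree decomposition of maximum degree at most $w+1$ in which adjacent bags share at most $w$ agents. Mark the leaves of the agents in $U$, and take a centroid for the marks. The edge to its heaviest branch leaves at least $|U|/(w+1)$ marks on each side. The intersection of the two bags on this edge is the required set $S$.

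*The cover.* Split $[n]$ recursively in this way, down to singletons. The depth is $O_w(\log n)$. Consider one split, with $S=\{p_1,\dots,p_s\}$. For $i\in U''$ and $j\in U'$,

$$d(j,i)=\min_b\{d(j,p_b)+d(p_b,i)\},$$

where all distances are taken in the whole network. The index $b$ is the first minimizer exactly when

$$d(j,p_b)-d(j,p_c)\le d(p_c,i)-d(p_b,i)\qquad\text{for all }c\ne b, \tag{5}$$

with strict inequality for $c<b$.

The left sides of (5) map $j$ to an integer point of $(-n,n)^{s-1}$. Take as blocks, with hub $p_b$, the nonempty preimages in $U'$ of products of dyadic intervals. Each $j$ lies in $O_w(\log^{w-1}n)$ of them. For each $i$, the solution set of (5) is a disjoint union of $O_w(\log^{w-1}n)$ of them.

Do this for every $b$, both orders of the two parts, and every split, and add the blocks $(\{i\},i)$. Each $j\ne i$ is separated from $i$ at exactly one split. We obtain a cover with $\Gamma=O_w(\log^wn)$.

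*The line system.* Perturb the unit edge lengths slightly and generically, and let $\pi(u,v)$ be the resulting unique shortest path. It is also a shortest path for the unit lengths. Subpaths of these paths are again such paths, and two of them meet in a single subpath, if at all. The paths from $p$ form a tree, which we take as $T_p$.

Every subgraph has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. Arrange such a set in a chain, and recursively hang the components below it. This gives a rooted tree on $[n]$, with $h=O_w(\log n)$ levels, in which every network edge joins an ancestor to a descendant. Consequently each connected set of agents has a unique shallowest member, which is an ancestor of all the others.

Call $\pi(u,v)$, $u\neq v$, a *shortcut* if its interior vertices are deeper than both ends, and call its deeper end its *base*. The other end is an ancestor of the base, and the rest of the path lies in the base's subtree. Thus each vertex is the base of at most $h$ shortcuts. Every edge is a shortcut.

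Every $\pi(u,v)$ is a concatenation of at most $2h$ shortcuts. To see this, walk from each end to the shallowest vertex, and cut whenever the depth reaches a new minimum.

Order the shortcuts by increasing depth of their bases, breaking ties arbitrarily. Give each edge to the first shortcut that contains it. The lines are the maximal subpaths of a shortcut whose edges were all given to that shortcut.

Suppose that a shortcut shares an edge with an earlier one. The deeper end of that edge lies in the subtrees of both bases, so the earlier base equals the later base or is an ancestor of it. Each shortcut therefore shares edges with at most $h^2$ earlier ones, and it meets each in a subpath. The ends of these subpaths cut it into at most $2h^2+1$ pieces, each contained in one line. Hence

$$Z\le2h(2h^2+1)=O_w(\log^3n).$$

For $w\ge2$, both $\Gamma^2$ and $ZK$ are $O_w(\log^{2w}n)$. $\square$

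### D. Proof of Theorem 3, Arbitrary Networks

In a rooted spanning tree, take the root and the least populous class of depths modulo $\rho+1$. Balls of radius $\rho$ about these agents cover the graph. Hence $N(\rho)\le1+n/(\rho+1)$ and $\kappa\le2\sqrt n+1$. A simultaneous breadth-first search from the centers of an optimal covering gives the cells.

*Width $k\ge K$.* Apply the timetable of Appendix B with the cells as blocks, their roots as hubs, and single edges as lines. Here $F=1$. Let every $m_\alpha$ be the least member of $\{1,2,4,\dots\}$ that is at least $6N(\rho)/k$. Then (3) holds, and (4) gives

$$\delta_{ij}(t)\le d(i,j)+2\rho+12N(\rho)/k.$$

The choice $\rho=\lfloor\sqrt{n/k}\rfloor$ gives the stated order.

*Width one, $\kappa>D/6$.* Use a breadth-first spanning tree. Each agent sends each tree neighbor the product of its own cumulative likelihood and the latest beliefs from its other tree neighbors. Its own belief uses all its tree neighbors. The ages are the tree distances, which are at most $2D\le6\sqrt{\kappa D}$.

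*Width one, $\kappa\le D/6$.* Use (II) with a radius $\rho$ attaining $\kappa$, and set

$$P=\lceil2\sqrt{\kappa D}\rceil,\qquad Y=\lfloor N(\rho)(4D/P+1)\rfloor\le2\sqrt{\kappa D}+\kappa\le D.$$

For now, count only the rounds of the second phase. Say that a report is born at $b$ if it can first be sent in round $b+1$. We claim that an agent at distance $h$ from its root sends it by round $b+h+Y$.

We use induction on $b$. Every report born at or before $b-2D$ has been sent by all agents by round $b$. Thus all reports sent in rounds $b+1,\dots,b+2D$ belong to the set $\mathcal R$ of reports born strictly between $b-2D$ and $b+2D$. This set has at most $Y$ members.

Let $v_0,v_1,\dots$ be a shortest path from the root. We show, by induction on $h+y$ for $0\le y\le Y$, that by round $b+h+y$ agent $v_h$ has sent either the given report or at least $y$ members of $\mathcal R$.

The case $y=0$ is trivial. Otherwise, we need only consider the situation in which, before this round, $v_h$ has sent exactly $y-1$ members of $\mathcal R$ and has not sent the given report. If $h=0$, it holds that report. If $h>0$, it has received from $v_{h-1}$ either that report or $y$ members of $\mathcal R$. In each case it holds an unsent report, so it sends a new member of $\mathcal R$ in this round. Taking $y=Y$ proves the claim.

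Now count all rounds. A report from the cell of $j$ reaches $i$ within $m$ second-phase rounds, where $m\le\min\{d(i,j)+\rho+Y,\,2D\}$. These rounds are accompanied by at most $\rho\lceil m/P\rceil$ first-phase rounds, including those that produce the report. Reports start $\rho+P$ rounds apart. Therefore

$$\delta_{ij}(t)-d(i,j)\le\rho+Y+\rho\Big(\frac{2D}P+1\Big)+\rho+P-1\le3\kappa+4\sqrt{\kappa D}\le6\sqrt{\kappa D}.\qquad\square$$

### E. Proof of Theorem 4, Necessity of the Logarithms

*From lag to approximation error.* Let $n_0$ be the number of informative agents. Then $C=n_0a^2/2$, and each informative agent has $q_j=1/n_0$. Identify each belief with its log ratio. Under a log-linear rule, this is a fixed linear combination of the sender's samples and the numbers it has received.

Let $E_{i,t}$ be the span of the linear functionals of the samples that agent $i$ knows at time $t$. Let $\chi_{i,t}$ be the indicator vector of the samples $(j,\tau)$ with $\tau+d(j,i)\le t$. All vectors in $E_{i,t}$ are supported on these samples. Write $\Pi$ for the orthogonal projection onto $E_{i,t}$, and put

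$$\eta_{i,t}=\|\chi_{i,t}-\Pi\chi_{i,t}\|^2.$$

The best decision from this information has error probability $Q(a\|\Pi\chi_{i,t}\|)$. For $t\ge D$,

$$\|\Pi\chi_{i,t}\|^2=n_0(t+1-\Delta_i)-\eta_{i,t}.$$

Since $Q(z)e^{z^2/2}$ is decreasing and $e^\star(t)=Q(a\sqrt{n_0(t+1)})$, we have $e_i(t)/e^\star(t)\ge\exp\{a^2(n_0\Delta_i+\eta_{i,t})/2\}$. Hence

$$X_i\ge\limsup_{t\to\infty}\eta_{i,t}/n_0. \tag{6}$$

*A sufficient configuration.* Suppose that $w$ edges separate the network into a left and a right part. Suppose also that there are distinct pairs $(j_v,\tau_v)$ and distinct pairs $(i_u,t_u)$, indexed by $u,v\in[M]^w$, with the following properties. The $j_v$ are informative agents on the left, the $i_u$ are agents on the right, all the times lie in $[0,7M]$, and

$$\tau_v+d(j_v,i_u)\le t_u\quad\Longleftrightarrow\quad v_p<u_p\text{ for some }p\in[w]. \tag{7}$$

We show that, for large $M$ and $k\le M^{1/3}$,

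$$\frac1{M^w}\sum_uX_{i_u}\ge c'_w\,\frac{M^{w-1}\log^{2w-2}M}{k\,n_0}. \tag{8}$$

Shift all the times by $T\ge D$. Restrict the vectors $\chi_{i_u,T+t_u}$ to the coordinates $(j_v,T+\tau_v)$. By (7), they form the rows of $J-G^{\otimes w}$, where $J$ is the all-ones matrix and $G$ is the $M\times M$ matrix with entries $G_{xy}=\mathbb 1\{x\le y\}$. Let the corresponding restrictions of their projections form the rows of $W$.

By induction on time, every functional known on the right is a linear combination of right-side samples and numbers sent across the cut from the left. Right-side samples vanish on the chosen coordinates, and so do numbers sent before time $T$. At most $7wkM$ further numbers arrive by time $T+7M$. Thus $J-W$ has rank at most $R=7wkM+1$. By the Eckart–Young theorem,

$$\sum_u\eta_{i_u,T+t_u}\ge\|G^{\otimes w}-(J-W)\|_F^2\ge\sum_{r>R}\sigma_r(G^{\otimes w})^2, \tag{9}$$

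where the singular values $\sigma_r$ are in decreasing order.

The singular values of $G$ are

$$\Big(2\sin\frac{(2b-1)\pi}{4M+2}\Big)^{-1}\ge\frac M{\pi b},\qquad b\in[M].$$

The singular value of $G^{\otimes w}$ indexed by $(b_1,\dots,b_w)$ is therefore at least $(M/\pi)^w/(b_1\cdots b_w)$.

Put $\Lambda=\lfloor\log_2M\rfloor$, and let $l$ be an integer in $[\Lambda/2,3\Lambda/2]$. For large $M$, the equation $l_1+\dots+l_w=l$ has at least $\beta_w\Lambda^{w-1}$ solutions in $\{0,\dots,\Lambda-1\}^w$, where $\beta_w>0$. Indeed, each choice of $l_3,\dots,l_w\le\Lambda/(4w)$ leaves at least $\Lambda/4$ choices of $(l_1,l_2)$.

Each solution gives $2^l$ indices with $2^{l_p}\le b_p<2^{l_p+1}$ for all $p$, and different solutions give disjoint sets of indices. So at least $\beta_w\Lambda^{w-1}2^l$ singular values are at least $(M/\pi)^w2^{-l-w}$.

Choose the least $l$ with $\beta_w\Lambda^{w-1}2^l\ge2R$. Then $2^l=\Theta_w(kM/\Lambda^{w-1})$, so $l$ lies in the required range for large $M$. The last sum in (9) is at least

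$$R\,(M/\pi)^{2w}4^{-l-w}=\Omega_w\big(M^{2w-1}\Lambda^{2w-2}/k\big).$$

This holds for every $T\ge D$. Combining it with (6) proves (8).

*The ring.* Put $m=\lfloor n/2\rfloor$ and $M=\lfloor n/5\rfloor$. Split the ring into a left arc $x=0,\dots,m-1$ and a right arc $y=0,\dots,n-m-1$, with $x=0$ adjacent to $y=0$. The two routes from $x$ to $y$ have lengths $1+x+y$ and $n-1-x-y$. With $x_0=\lfloor n/4\rfloor$ and $y_0=m-1-x_0$, take

$$j_v=x_0+v_1-v_2,\quad\tau_v=v_1+v_2,\qquad i_u=y_0-u_1+u_2,\quad t_u=m-1+u_1+u_2.$$

For large $n$, these are valid positions and the times lie in $[0,7M]$. The first route arrives in time exactly when $2v_1+1\le2u_1$. The second does so exactly when $2v_2+n-2m+1\le2u_2$. As $n-2m\in\{0,1\}$, condition (7) holds with $w=2$.

Each agent equals $i_u$ for at most $M$ indices $u$, and all excess lags are nonnegative. Thus $\sum_iX_i\ge M^{-1}\sum_uX_{i_u}$, and (8) with $n_0=n$ proves part 1.

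*Treewidth $w$.* Place $w$ portals on each side, and join the $p$th left portal to the $p$th right portal. On each side, add an informative agent for every $z\in\{-M,\dots,M\}^{w-1}\times\{0\}$. Join it to the $p$th portal of its side by a private path of length $3M+z_p$. The portals and the interior vertices of these paths are relays.

Before the private paths are subdivided, the graph has a tree decomposition with bags of size $w+1$. It consists of one bag for each informative agent together with the portals of its side, attached to the ends of a chain of bags that exchanges left portals for right portals one at a time. Since $w\ge2$, subdivision keeps the treewidth at most $w$.

The distance between left agent $z$ and right agent $z'$ is

$$6M+1+\min_p(z_p+z'_p).$$

Indeed, this value is at most $6M+1$ and is the best length of a route with two private paths. Every other route uses at least four private paths and has length greater than $8M$.

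Let $j_v$ be the left agent with $z_p=v_p-v_w$, and put $\tau_v=v_w$. Let $i_u$ be the right agent with $z'_p=u_w-u_p$, and put $t_u=6M+u_w$. Substitution gives (7).

The network has $\Theta_w(M^w)$ agents, of which $n_0=2(2M+1)^{w-1}$ are informative. Given $n$, take the largest $M$ for which it has at most $n$ agents, and pad it with pendant relays. For large $n$, we have $n^{1/(4w)}\le M^{1/3}$ and $\log M=\Theta_w(\log n)$. Part 2 now follows from (8). $\square$

## REFERENCES

[1] J. N. Tsitsiklis, "Decentralized detection," *Advances in Statistical Signal Processing*, vol. 2, pp. 297–344, 1993.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, pp. 210–225, 2012.

[3] A. Lalitha, T. Javidi, and A. Sarwate, "Social learning and distributed hypothesis testing," arXiv:1410.4307, 2014.

[4] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Transactions on Automatic Control*, 2016.

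[5] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," arXiv:1508.05161, 2015.

[6] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach for distributed hypothesis testing with extensions to Byzantine-resilience," arXiv:1903.05817, 2019.

[7] M. A. Rahimian and A. Jadbabaie, "Distributed estimation and learning over heterogeneous networks," arXiv:1611.03328, 2016.

[8] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[9] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

[10] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[11] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[12] S. Grime and H. F. Durrant-Whyte, "Data fusion in decentralized sensor networks," *Control Engineering Practice*, vol. 2, 1994.

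[13] S. Cabello and C. Knauer, "Algorithms for graphs of bounded treewidth via orthogonal range searching," *Computational Geometry*, vol. 42, 2009.

[14] R. Geisberger, P. Sanders, D. Schultes, and D. Delling, "Contraction hierarchies: Faster and simpler hierarchical routing in road networks," *Workshop on Experimental Algorithms*, 2008.

[15] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[16] D. M. Topkis, "Concurrent broadcast for information dissemination," *IEEE Transactions on Software Engineering*, vol. 11, 1985.

[17] D. Dũng, V. Temlyakov, and T. Ullrich, *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[18] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Annals of Mathematical Statistics*, vol. 36, pp. 546–551, 1965.
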